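# A conditional computational threshold for imputation in high dimensional quantile regression with Laplace measurement errors

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J07, 62G08, 68Q17

*Keywords:* Measurement error; Imputation; Corrected loss; Computational lower bounds

**Abstract.** Measurement error can be handled by correcting the loss function, or by imputing a data set that is then analyzed as if it were error free. We compare these approaches for weighted $\ell_1$-penalized quantile regression over a fixed $\ell_1$-ball. The $p$ covariates are sub-Gaussian with an unknown joint law, and the errors are multivariate Laplace with known covariance. An imputation rule is called consistent if one imputed data set has vanishing excess penalized risk at all quantile levels and for all penalty weights. Consistent rules exist whenever $\log p=o(n)$, and a linear program provides one when $\log p=o(\log n)$. For isotropic errors, we prove that the second condition is necessary for polynomial time rules, assuming that one-way functions exist and that sparse noisy parities are hard to detect. The failure occurs in a regression on a bounded number of covariates. If noisy parities are subexponentially hard to learn, polynomial time imputation reproduces the risk at no better than a logarithmic rate, even for polylogarithmic $p$. In contrast, the corrected loss can be made convex, with probability tending to one and without losing consistency, when $(\log p)^8=o(n)$.

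## 1. Introduction

There are two general strategies for regression with mismeasured covariates; see [4]. The first keeps the data and changes the criterion. Loh and Wainwright [15] did this for high dimensional least squares. Wang, Stefanski and Zhu [23] did it for quantile regression, and Kaul and Koul [13] carried that construction to high dimensions under multivariate Laplace errors. The key step in [13] is that the corrected loss is uniformly close, on an $\ell_1$-ball, to the ordinary quantile loss of the unobserved data. The corrected loss is not convex, and this limits both the theory and the computations in that paper.

The second strategy keeps the criterion and changes the data. Examples are regression calibration [4], moment reconstruction [10], moment adjusted imputation [20] and the weighted pseudo-observations of Wei and Carroll [24]. See [5] for imputation with missing covariates in high dimension. The appeal is that a data set can be repaired once, after which any analyst can fit any submodel with ordinary software.

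For least squares this works in high dimension. The risk depends only on second moments. Datta and Zou [6] project the corrected Gram matrix onto the positive semidefinite cone, and a square root of the result serves as the design.

This paper asks whether the same is possible for quantile regression. By the approximation in [13], some data set has an ordinary quantile loss close to the corrected loss, namely the unobserved one. Can such a data set be computed? We obtain the following answer.

| Method | Range of consistency |
|---|---|
| Imputation, unlimited computation | holds if $\log p=o(n)$ |
| Corrected loss, convex program | holds if $(\log p)^8=o(n)$ |
| Imputation, polynomial time | holds if and only if $\log p=o(\log n)$ |

The "only if" statement is the main result. It concerns isotropic errors and rests on two standard hardness assumptions. The other entries are unconditional. Thus efficient imputation already fails at $p=n^{0.01}$, although the data contain enough information when $p$ is nearly exponential in $n$.

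The closest earlier work is in data privacy. Dwork et al. [8] and Ullman and Vadhan [21] showed that private synthetic data are hard to generate, and we borrow from [21] the combination of digital signatures with probabilistically checkable proofs. Their hardness arises because privacy forbids copying a record. An imputation rule may copy records, and under Laplace errors many records are observed almost exactly. We therefore use their device to *force* copying. We then use the lack of memory of the Laplace scale variable to hide which records should be copied. A separate argument converts accuracy of the fitted regressions into accuracy of the imputed distribution. To our knowledge, no such threshold was known for a measurement error model.

Section 2 describes the model and assumptions. Section 3 treats the corrected loss. Section 4 states the results on imputation. The longer proofs are in the Appendix.

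## 2. Model and imputation rules

Let $(y_i,x_i)$, $1\le i\le n$, be i.i.d. with law $P$ on $\mathbb R\times\mathbb R^p$, where $n,p\ge3$. We observe $y_i$ and

$$w_i=x_i+u_i,\qquad u_i=\sqrt{\xi_i}\,\Sigma^{1/2}g_i. \tag{2.1}$$

Here $\xi_i$ is standard exponential, $g_i\sim N(0,I_p)$, and these variables are independent of each other and of the sample. Thus $u_i$ has the Laplace characteristic function $(1+t^T\Sigma t/2)^{-1}$ used in [13]. We assume the following throughout.

(A1) *Covariates:* $E\exp(x_j^2/K^2)\le2$ for every coordinate $j$, where $K\ge5$ is fixed. The class of such laws $P$ is denoted by $\mathcal P$.

(A2) *Measurement errors:* $\Sigma$ is known and $\max_j\Sigma_{jj}\le\sigma^2$, where $\sigma>0$ is fixed.

Nothing is assumed about the response, so heteroscedastic and Cauchy regression errors are allowed.

Let $\rho_\tau(e)=e\{\tau-1(e<0)\}$. For a fixed $R\ge1$, let $\Theta=\{\theta=(b,\beta):\|\theta\|_1\le R\}$. An *analysis* consists of a level $\tau\in(0,1)$ and weights $d\in[0,\infty]^p$, where an infinite weight excludes a covariate. Its risk and penalized risk are

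$$Q_P(\theta)=E_P\{\rho_\tau(y-b-x^T\beta)-\rho_\tau(y)\},\qquad L_P(\theta)=Q_P(\theta)+\sum_jd_j|\beta_j|.$$

**Definition 2.1.** An *imputation rule* is a possibly randomized map from the observed sample to a finitely supported probability measure $\tilde P$ on $\mathbb R\times\mathbb R^p$. It is *efficient* if it lists the atoms and their masses in time $(np)^A$, for some constant $A$.

A rule may thus use and alter the responses, attach weights to rows, or stack multiple imputations.

**Definition 2.2.** The *regret* of $\tilde P$ is

$$\operatorname{Reg}(\tilde P,P)=\sup\Big\{L_P(\tilde\theta)-\min_\Theta L_P\Big\},$$

where the supremum is over all analyses and all minimizers $\tilde\theta$ of $L_{\tilde P}$ on $\Theta$. A rule is *consistent* if its regret tends to zero in probability, uniformly over $\mathcal P$.

We also use the uniform error of the risk, $\Delta(\tilde P,P)=\sup_{\tau,\theta\in\Theta}|Q_{\tilde P}(\theta)-Q_P(\theta)|$. Clearly

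$$\operatorname{Reg}(\tilde P,P)\le2\Delta(\tilde P,P). \tag{2.2}$$

To state the hardness assumptions, write $\chi_S(a)=\prod_{j\in S}a_j$ for $S\subset\{1,\dots,m\}$. A *noisy parity example* is a pair $(a,r)$ with $a$ uniform on $\{\pm1\}^m$, where $r$ is $\chi_S(a)$ flipped independently with probability $1/8$.

(H1) One-way functions exist.

(H2) For every $B$ and all sufficiently large fixed $k$, the following holds as $m\to\infty$. If $S$ is a uniform set of size $k$, every test running in time $m^B$ has advantage $o(1)$ in distinguishing noisy parity examples from uniform pairs $(a,r)$.

(H3) For some $\kappa\in(0,1)$, every algorithm running in time $\exp(m^\kappa)$ recovers a uniform subset $S$ from noisy parity examples with probability $o(1)$.

Assumption (H2) asks only that the exponent of the running time grow with $k$. Known algorithms have an exponent linear in $k$ [22], and [9] relates the problem to learning juntas. Assumption (H3) is used only in Theorem 4.3. The algorithm of [3] for that problem takes time $\exp\{O(m/\log m)\}$.

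**Notation and convention.** Constants $C$ depend only on $K$, $\sigma$ and $R$. We write $Pf$ for $E_Pf$, and $P_n$ for the empirical law of the unobserved sample. Algorithms in (H1)–(H3) may be non-uniform. Efficient rules read polynomially many binary digits of each observation. The rounded variables in our reductions can be sampled with exponentially small total variation error, which we suppress.

## 3. Relationship between the corrected loss and $Q_P$

Let $\rho_{\tau,h}(e)=E\rho_\tau(e+hZ)$, with $Z\sim N(0,1)$, be the convolution smoothed check function; see [19]. It is convex and satisfies $0\le\rho_{\tau,h}-\rho_\tau\le h$. For $1\le j\le5$, its $j$th derivative is bounded by $Ch^{1-j}$. With $e_i=y_i-b-w_i^T\beta$, put

$$Q_h^\star(\theta)=\frac1n\sum_{i=1}^n\Big\{\rho_{\tau,h}(e_i)-\frac{\beta^T\Sigma\beta}{2}\rho_{\tau,h}''(e_i)-\rho_\tau(y_i)\Big\}.$$

This is the correction of [23], applied to a convex smoother. It rests on the identity

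$$E\big[(1-\tfrac12\nabla^T\Sigma\nabla)F(x+u)\big]=F(x). \tag{3.1}$$

For $F(x)=\rho_{\tau,h}(y-b-x^T\beta)$, the identity follows by integrating by parts against the univariate Laplace density. It is immediate for $F(x)=e^{it^Tx}$, and differentiation in $t$ gives it for polynomials. In particular, $EQ_h^\star$ is convex and lies within $h$ of $Q_P$.

The next lemma is a random design version of display (3.7) in [13].

**Lemma 3.1.** *If $\log p\le n$ and $0<h\le1$, then*

$$E\sup_{\tau,\Theta}|Q_h^\star-Q_P|\le C\Big(h+h^{-2}\sqrt{\frac{\log p}n}\Big),\qquad E\Delta(P_n,P)\le C\sqrt{\frac{\log p}n}.$$

The non-convexity of $Q_h^\star$ can be removed by adding a small term.

**Theorem 3.1.** *Suppose $(\log p)^8=o(n)$. Set $h=\{\log^8(np)/n\}^{1/10}$, $q=1+1/\log(p+1)$ and*

$$Q^c(\theta)=Q_h^\star(\theta)+h\|\theta\|_q^2.$$

*Uniformly over $\mathcal P$, with probability tending to one, $Q^c$ is convex on $\Theta$ for every $\tau$. Moreover, $E\sup_{\tau,\Theta}|Q^c-Q_P|\le Ch$.*

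Hence every analysis can be carried out by convex programming, with excess penalized risk $O_p(h)$ simultaneously for all analyses. Norms with this exponent have been used before to induce sparsity [14]. Here the norm supplies the missing curvature.

## 4. Main results and consequences

We begin with what imputation can achieve.

**Theorem 4.1.** *(a) If $\log p\le n$, there is an imputation rule with*

$$\sup_{P\in\mathcal P}E\Delta(\tilde P,P)\le C\Big(\frac{\log p}n\Big)^{1/6}.$$

*(b) If $20\log(p\log n)\le\log n$, there is an efficient rule, which reweights the observed rows by a linear program, with*

$$\sup_{P\in\mathcal P}E\Delta(\tilde P,P)\le C\Big(\frac{\log p+\log\log n}{\log n}\Big)^{1/2}.$$

Part (b) combines moment matching [20] with reweighting, which was used for deconvolution in [11]. The passage from moments to functions of linear forms is in the spirit of [12].

The main theorem shows that the range of consistency in (b) cannot be enlarged.

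**Theorem 4.2.** *Assume (H1) and (H2), and let $\Sigma=\sigma^2I_p$. For every $A\ge1$ and $\eta\in(0,1)$ there are an integer $s$ and a constant $c>0$, not depending on $n$, $p$ or $R$, with the following property.*

*For any rule running in time $(np)^A$, all large $p$ and all $n\le p^A$, there is a law $P\in\mathcal P$ under which the following event has probability at least $1-\eta$. For some analysis with only $s$ finite weights, $L_P$ has a unique minimizer $\theta^*$ on $\Theta$, and some minimizer $\tilde\theta$ of $L_{\tilde P}$ on $\Theta$ satisfies*

$$L_P(\tilde\theta)-L_P(\theta^*)\ge c,\qquad\|\tilde\theta-\theta^*\|_1\ge c/6.$$

**Corollary 4.1.** *Let $\Sigma=\sigma^2I_p$ and $\log p=o(n)$. Then a consistent imputation rule exists. Under (H1) and (H2), an efficient consistent rule exists if and only if $\log p=o(\log n)$.*

**Proof.** The existence statements follow from Theorem 4.1 and (2.2). If $\log p/\log n\not\to0$, then $n\le p^A$ along a subsequence for all large $A$, and Theorem 4.2 applies. □

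Even below the threshold, efficient rules cannot attain the polynomial rate of Theorem 4.1(a).

**Theorem 4.3.** *Assume (H3). Let $\Sigma=\sigma^2I_p$ and $p=\lceil(\log n)^{2/\kappa}\rceil$. For every efficient rule and all large $n$, there is $P\in\mathcal P$ such that $\Delta(\tilde P,P)>p^{-11}$ with probability at least $1/2$.*

For this $p$, the best worst-case value of $E\Delta$ among efficient rules therefore lies between two powers of $1/\log n$. Without a time limit it is at most $n^{-1/6+o(1)}$.

**A masking property.** Both lower bounds use the following construction. Let $a$ be uniform on $\{\pm1\}^m$, and let $I$ be an independent Bernoulli$(1/10)$ variable. Put $r=\chi_S(a)$ if $I=1$, and let $r$ be an independent fair sign if $I=0$. Generate $(y,x^\circ)$ from $(a,r)$ by any efficient randomized procedure that uses neither $S$ nor $I$. Finally set

$$x=x^\circ+\sqrt{\delta I}\,g,\qquad g\sim N(0,I_p),\quad0<\delta\le\sigma^2/3. \tag{4.1}$$

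In error-free data, the slight blur marks rows that obey the parity exactly. Laplace errors hide this mark.

**Lemma 4.1.** *Let $\Sigma=\sigma^2I_p$. A noisy parity example $(a_i,r_i)$ can be efficiently converted, without knowledge of $S$, into an observation $(y_i,w_i)$ from (4.1) and (2.1). The conversion uses $r_i$ only through a copy $r_i'$ flipped with a probability in $[2/5,1/2]$. This probability depends only on an auxiliary variable $V_i$ drawn independently of the example.*

**Proof.** We have $w=x^\circ+\sqrt V g'$, where $V=\delta I+\sigma^2\xi$ and $g'\sim N(0,I_p)$ is independent of $(y,x^\circ,V)$. Since $\xi$ is exponential, the odds of $I=1$ given $V$ are

$$\tfrac19e^{\delta/\sigma^2}1(V>\delta).$$

Hence $\vartheta(V)=\Pr(I=1\mid V)\le3/20$. Given $V$, the sign $r\chi_S(a)$ is independent of $a$ and has mean $\vartheta(V)$.

In a noisy parity example this sign has mean $3/4$. So draw $V_i$ from the law of $V$, and multiply $r_i$ by an independent sign with mean $4\vartheta(V_i)/3\le1/5$ to obtain $r_i'$. Generate $(y_i,x_i^\circ)$ from $(a_i,r_i')$ and add $N(0,V_iI_p)$ noise to $x_i^\circ$. □

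**Scope of the lower bounds.** The lower bounds are worst-case statements over the covariate law, and the hard laws are artificial. They do not exclude efficient imputation under a parametric model for the covariates. They also concern one data set serving many analyses. Any given analysis can be solved by Theorem 3.1. Theorem 4.2 is about fitted coefficients, whereas Theorem 4.3 is only about $\Delta$.

A sparse linear model for the response does not remove the difficulty. In the proof of Theorem 4.2, the reduction generates a factor $\lambda f$ itself. Appending it as an error-free covariate changes nothing in the argument. The response is then that covariate plus independent normal noise, and the failing analysis is a submodel.

## Appendix

Write $\bar w_i=(1,w_i^T)^T$ and $\bar\Sigma=\operatorname{diag}(0,\Sigma)$. We use the vector contraction inequality of Maurer [16]. For $\Lambda$-Lipschitz functions $G_i$ and independent random signs,

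$$E\sup_t\sum_i\epsilon_iG_i(f_i(t))\le\sqrt2\,\Lambda\,E\sup_t\sum_{i,l}\epsilon_{il}f_{il}(t).$$

Suppose the processes $F_i(t)=G_i(f_i(t))$ are i.i.d. and vanish at some $t_0$. Suppose $f_i$ has at most five components, each either of the form $v(t)^T\bar w_i$ with $\|v(t)\|_1\le R$, or a bounded nonrandom function of $t$ alone. The constant $\Lambda$ may depend on the sample.

The coordinates of $\bar w_i$ are sub-exponential, so $E\|n^{-1}\sum_i\epsilon_i\bar w_i\|_\infty^2\le C\log p/n$ when $\log p\le n$. Symmetrization, contraction given the sample, and the Cauchy–Schwarz inequality give

$$E\sup_t\Big|\frac1n\sum_i\{F_i(t)-EF_i(t)\}\Big|\le C(E\Lambda^2)^{1/2}\sqrt{\frac{\log p}n}. \tag{A.1}$$

**Proof of Lemma 3.1.** All the losses are affine in $\tau$, so it suffices to treat $\tau=0$ and $\tau=1$. A summand of $Q_h^\star$ is a $Ch^{-2}$-Lipschitz function of $(\theta^T\bar w_i,\theta^T\bar\Sigma\theta)$. Its value at $\theta=0$ lies in $[0,h]$. Subtract that value, apply (A.1), and use $|EQ_h^\star-Q_P|\le h$. The second claim follows in the same way, with $x_i$ in place of $w_i$ and $\Lambda=1$. □

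**Proof of Theorem 3.1.** The Hessian $H(\theta)$ of $Q_h^\star$ does not depend on $\tau$, and $EH(\theta)$ is positive semidefinite. With $a_i=v^T\bar w_i$, the form $v^TH(\theta)v$ is the average of

$$a_i^2\Big\{\rho_{\tau,h}''(e_i)-\frac{\theta^T\bar\Sigma\theta}2\rho_{\tau,h}^{(4)}(e_i)\Big\}+2(v^T\bar\Sigma\theta)a_i\rho_{\tau,h}'''(e_i)-(v^T\bar\Sigma v)\rho_{\tau,h}''(e_i).$$

For $\theta\in\Theta$ and $\|v\|_1\le1$, this has the form required in (A.1), with $\Lambda=Ch^{-4}\max_i\|\bar w_i\|_\infty^2$. Therefore $\zeta=\sup_{\theta,v}|v^T(H-EH)v|$ satisfies

$$E\zeta\le Ch^{-4}\log^2(np)\sqrt{\log p/n}.$$

By homogeneity, $v^TH(\theta)v\ge-\zeta\|v\|_1^2$ for all $v$.

For $1<q\le2$, the function $\|\cdot\|_q^2/2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [1]. For our $q$ we have $\|v\|_1\le e\|v\|_q$. Thus $Q^c$ is convex whenever $\zeta\le2e^{-2}h/\log(p+1)$. By Markov's inequality, this fails with probability at most $C/\sqrt{\log(np)}$. The last assertion follows from Lemma 3.1 and $\|\theta\|_q\le R$. □

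**Proof of Theorem 4.1.** (a) Take $h=(\log p/n)^{1/6}$. Consider the empirical laws $\tilde P$ of $(y_i,\tilde x_i)_{i\le n}$ with rational $\tilde x_i$. In a fixed enumeration, choose the first that minimizes $\sup_{\tau,\Theta}|Q_{\tilde P}-Q_h^\star|$ to within $1/n$. By continuity, the infimum is at most the value at $P_n$. Hence

$$\Delta(\tilde P,P)\le2\sup_{\tau,\Theta}|Q_h^\star-Q_P|+\Delta(P_n,P)+1/n,$$

and Lemma 3.1 applies.

(b) Let $k=2\lfloor\log n/\{20\log(p\log n)\}\rfloor\ge2$. For multi-indices with $|\alpha|\le k$ and $t\in(-\infty,\infty]$, put

$$\mu(t,\alpha)=P\{1(y\le t)x^\alpha\},\qquad\hat\mu(t,\alpha)=\frac1n\sum_i1(y_i\le t)(1-\tfrac12\nabla^T\Sigma\nabla)w_i^\alpha.$$

By (3.1), $E\hat\mu=\mu$. Let $\tilde P$ put mass $\omega_i$ on $(y_i,w_i)$, where the probability vector $\omega$ minimizes

$$\max_{t,\alpha}\Big|\sum_i\omega_i1(y_i\le t)w_i^\alpha-\hat\mu(t,\alpha)\Big|.$$

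Only $t\in\{y_1,\dots,y_n\}$ matters, and there are at most $(p+1)^k\le n$ multi-indices. So this is a linear program of polynomial size.

We first show that $M=\sup_{t,\alpha}|\tilde P\{1(y\le t)x^\alpha\}-\mu(t,\alpha)|$ satisfies

$$EM\le(Ckp)^kn^{-1/4}. \tag{A.2}$$

For $N$ i.i.d. pairs $(y_i,U_i)$, symmetrization and Doob's inequality, applied after sorting the $y_i$, give

$$E\sup_t\Big|\frac1N\sum_i1(y_i\le t)U_i-E\{1(y\le t)U\}\Big|\le4(EU^2/N)^{1/2}.$$

The polynomials above have $L_2$-norms at most $(Ck)^k$. Summing over $\alpha$ yields $E\sup|\hat\mu-\mu|\le(Ckp)^kn^{-1/2}$.

Now consider uniform weights on the $N=\lceil\sqrt n\rceil$ rows with the smallest $\xi_i$. Their pairs $(y_i,x_i)$ are i.i.d. from $P$. The corresponding moments are therefore within $(Ckp)^kN^{-1/2}$ of $\mu$, in expected supremum norm. The order statistic $\xi_{(N)}$ satisfies $E\xi_{(N)}\le CN/n$ and $E(1+\xi_{(N)})^k\le(Ck)^k$. Expanding the monomial, we get for each selected row

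$$E|w_i^\alpha-x_i^\alpha|\le(Ck)^{k/2}E\big[\xi_{(N)}^{1/2}(1+\xi_{(N)})^{k/2}\big]\le(Ck)^kn^{-1/4}.$$

These weights are feasible for the linear program, so the triangle inequality proves (A.2).

Fix $\tau$ and $\theta\in\Theta$. Write $Z=x^T\beta$ and $G(y,Z)=\rho_\tau(y-b-Z)-\rho_\tau(y)$. The function $G$ is 1-Lipschitz in $Z$. For fixed $Z$ it is monotone in $y$, with absolute value and total variation at most $R+|Z|$.

Jackson's theorem provides a linear operator of norm one from $C[-L,L]$ to the polynomials of degree at most $k$, with error at most $CL/k$ on 1-Lipschitz functions. For $L\ge R$, apply it to $G(y,\cdot)$ to obtain

$$G_k(y,Z)=\sum_{j\le k}c_j(y)(Z/L)^j.$$

A polynomial of degree $k$ bounded by one on $[-1,1]$ has coefficients at most $C^k$. Each $c_j(y)$ is therefore the integral of $G(y,\cdot)$ against a fixed signed measure of mass at most $C^k$. So $c_j$ has supremum and total variation at most $C^kL$. Integrating by parts in $y$ and expanding $Z^j$ gives

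$$|(\tilde P-P)G_k|\le C^kLM.$$

The coefficient bound also gives, for all real $Z$,

$$|G-G_k|\le CL/k+CL(CZ/L)^k.$$

By (A1), $PZ^k\le(C\sqrt k)^k$, and $\tilde PZ^k\le PZ^k+R^kM$. Taking $L$ to be a large constant multiple of $\sqrt k$, we conclude that

$$\Delta(\tilde P,P)\le Ck^{-1/2}+C^kM.$$

Finally, $(kp)^k\le n^{1/10}$ and $C^k=n^{o(1)}$, so (A.2) completes the proof. □

The proof of Theorem 4.2 needs a lemma saying that, for suitable laws, the penalized fits determine the distribution. Fix an integer $s$ and $\delta\in(0,1)$. Let $\mathcal G$ be the family of laws on $\mathbb R\times\mathbb R^s$ given by

$$y=f+\varepsilon,\qquad x_j=f+z_j+\sqrt{\delta I}\,g_j. \tag{A.3}$$

Here $f,\varepsilon,g_1,\dots,g_s$ are independent standard normal variables. The pair $(z,I)$ is independent of them and has any law on $\{-1,0,1\}^s\times\{0,1\}$ with $\Pr(I=1)=1/10$. Thus $\mathcal G$ is a compact set of mixtures of finitely many fixed laws.

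Every $P\in\mathcal G$ has a component with an everywhere positive density. The residuals at two distinct parameter values have opposite signs on a nonempty open set. Hence $Q_P$ is strictly convex.

Write $P^\lambda$ for the law of $\lambda(y,x)$. Write $\operatorname{Reg}_0$ for the regret with weights restricted to $[0,3]^s$.

**Lemma A.1.** *For every $\nu>0$ there are $\lambda\in(0,1]$ and $c>0$ such that the following holds for all $R\ge1$, all $P\in\mathcal G$ and all finitely supported $\tilde P$. If $\operatorname{Reg}_0(\tilde P^\lambda,P^\lambda)<c$, then the Prokhorov distance between $\tilde P$ and $P$ is at most $\nu$.*

**Proof.** Suppose not. Take counterexamples $(R_l,P_l,\tilde P_l)$ with $\lambda=1/l$ and $c=1/l^2$. Passing to a subsequence, the mixture weights of $P_l$ converge to those of some $P\in\mathcal G$. It suffices to show that $\tilde P_l\to P$ weakly.

*Step 1: every small positive slope vector solves some analysis at every level.* Let $\beta$ have positive entries with $\|\beta\|_1\le1/4$. Put $e=y-x^T\beta$, and let $\varphi$ be its density under $P$. We claim that, for all sufficiently small such $\beta$,

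$$d_j(b):=\operatorname{Cov}_P\{x_j,1(e>b)\}\in[0,3]\quad\text{for all }b\in\mathbb R\text{ and all }j. \tag{A.4}$$

The upper bound follows from $E|x_j|\le3$. Given $(z,I)$, the variable $e$ is normal, with mean in $[-1/4,1/4]$ and variance in $[1,3]$. Its conditional covariance with $f+\sqrt{\delta I}g_j$ is $1-\|\beta\|_1-\delta I\beta_j\ge1/2$. Gaussian integration by parts gives

$$d_j(b)\ge\varphi(b)/2-|\operatorname{Cov}\{z_j,1(e>b)\}|.$$

For $|b|\ge13$, Mills' inequality bounds the last term by

$$2\min\{P(e>b),P(e<b)\}\le\frac{6\varphi(b)}{|b|-1/4}\le\frac{\varphi(b)}2.$$

For $|b|\le13$, the density $\varphi(b)$ is bounded below. The last term tends to zero uniformly as $\beta\to0$, because $e$ is independent of $z$ at $\beta=0$. This proves (A.4) on a nonempty open set $\mathcal B$ of slopes.

Given $\beta\in\mathcal B$ and $\tau\in(0,1)$, let $b$ be the $\tau$-quantile of $e$ and choose the weights $d_j(b)$. The gradient of $L_P$ vanishes at $\theta=(b,\beta)$. So $\theta$ is its unique minimizer on $\mathbb R^{s+1}$.

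*Step 2: the imputed fits converge.* Multiplying the data, the intercept and the weights by $\lambda$ multiplies the penalized risk by $\lambda$. Let $\tilde\theta_l=(\tilde b_l,\tilde\beta_l)$ minimize $L_{\tilde P_l}$ over $\{|b|/l+\|\beta\|_1\le R_l\}$, for the analysis of Step 1. For large $l$ this set contains a fixed neighborhood of $\theta$, and the regret bound gives

$$L_{P_l}(\tilde\theta_l)\le L_{P_l}(\theta)+1/l.$$

The convex functions $L_{P_l}$ converge locally uniformly to $L_P$, so $\tilde\theta_l\to\theta$. In particular, $\tilde\theta_l$ is eventually an interior point. Optimality of its unpenalized intercept gives

$$\tilde P_l(y-x^T\tilde\beta_l<\tilde b_l)\le\tau\le\tilde P_l(y-x^T\tilde\beta_l\le\tilde b_l). \tag{A.5}$$

*Step 3: tightness.* Choose affinely independent $\beta^{(0)},\dots,\beta^{(s)}\in\mathcal B$. Apply (A.5) to each of them at the levels $\tau$ and $1-\tau$. Outside a set of $\tilde P_l$-mass at most $2(s+1)\tau$,

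$$\max_i|y-x^T\beta^{(i)}|\le C_\tau+o(1)\|x\|_2.$$

The left side is a norm on $\mathbb R^{s+1}$. For large $l$, these points therefore lie in a bounded set that does not depend on $l$. Since $\tau$ is arbitrary, $(\tilde P_l)$ is tight.

*Step 4: identification of the limit.* Let $P'$ be a subsequential weak limit. By (A.5), for all $\beta\in\mathcal B$ and all real $b$,

$$P'(e<b)\le P(e\le b)\le P'(e\le b).$$

So $y-x^T\beta$ has the same law under $P'$ and $P$. Applied to $\beta^{(0)},\dots,\beta^{(s)}$, this shows that $P'$ has sub-Gaussian tails. The two characteristic functions are thus real analytic, and they agree on the open cone $\{t(1,-\beta):t>0,\ \beta\in\mathcal B\}$. Hence $P'=P$. □

We also use three published results. Bits are written as signs.

(F1) *Signatures* [17]. Under (H1) there is a polynomial time stateless signature scheme for messages in $\{\pm1\}^m$ in which honest signatures always verify. A polynomial time adversary, given the verification key and a signing oracle, produces a valid signature on a message it did not submit with probability $o(1)$.

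(F2) *Codes* [18]. There is a binary code $\operatorname{Enc}$, with polynomial time encoding and decoding, that corrects a fixed fraction $\varrho>0$ of errors.

(F3) *Proofs of proximity* [2, 7]. For fixed $\varrho$ there are constants $q_0$ and $\gamma>0$ with the following property. Any Boolean circuit can be converted in polynomial time into a list of constraints on its input $o$ and an auxiliary string $\pi$, each involving at most $q_0$ bits. If $o$ is accepted, a string $\pi$ satisfying every constraint can be computed in polynomial time. If $o$ is not within relative Hamming distance $\varrho$ of an accepted input, every $\pi$ violates at least a fraction $\gamma$ of the constraints.

**Proof of Theorem 4.2.** *Step 1: the design.* Draw a key pair for (F1). For $j\le m$ and $v=\pm1$, consider the circuit that accepts $o$ exactly when $o$ encodes a message $a$ with $a_j=v$, together with a valid signature on $a$. Let $\mathcal L_{j,v}$ be its list of constraints from (F3).

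Given $(a,r)$, sign $a$, and let $o$ encode $a$ and its signature. Let $\pi_{j,a_j}$ satisfy $\mathcal L_{j,a_j}$, and let $\pi_{j,-a_j}$ consist of ones. Form

$$z=\big(0,\,0,\,a,\,r,\,o,\,(\pi_{j,v})_{j,v},\,0,\dots,0\big)\in\{-1,0,1\}^p.$$

The label $r$ is not signed and appears in only one coordinate. Before padding, the length is at most $m^{C_0}$ for a constant $C_0$ determined by (F1)–(F3). Take $m=\lfloor p^{1/C_0}\rfloor$.

Let $S$ be uniform among the sets of size $k$, and draw $(a,r,I)$ as in the construction preceding (4.1). Let $P_0$ be the law (A.3) with this $z$ and $p$ covariates. The hard law is $P=P_0^\lambda$. It belongs to $\mathcal P$, and it has the form (4.1) with blur variance $\lambda^2\delta$. Write the output of the rule as $\tilde P=\tilde P_0^\lambda$.

The test in Step 4 runs the rule once and otherwise does a fixed polynomial amount of work. As $n\le p^A$, its running time is at most $m^B$ for large $m$, where $B$ does not depend on $k$. Fix $k\ge6$ so large that (H2) holds for this $B$ and $150\cdot2^{-k}<\eta$. Put $s=k+q_0+3$, and choose $\nu>0$ with

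$$20\nu+40k\nu/\gamma\le2^{-k}. \tag{A.6}$$

*Step 2: small regret forces accurate marginals.* For $x\in\mathbb R^p$ and a bit coordinate $j$, define

$$\hat I=1(|x_2-x_1|>\delta),\qquad\hat z_j=\operatorname{sign}(x_j-x_1),$$

with $\operatorname{sign}(0)=1$. Under $P_0$ we have $\Pr(\hat I\ne I)\le\sqrt\delta$ and $\Pr(\hat z_j\ne z_j)\le2\delta$. Fix $\delta<\min(1,\sigma^2/3)$ with $\sqrt\delta+2s\delta\le\nu/2$.

Let $J$ be a set of $s-2$ bit coordinates. The marginal of $P_0$ on $(y,x_1,x_2,x_J)$ belongs to $\mathcal G$. The map $x\mapsto(\hat I,\hat z_J)$ is locally constant off finitely many hyperplanes. These are null for each of the finitely many mixture components that can occur. A sufficiently small Prokhorov distance therefore makes the laws of $(\hat I,\hat z_J)$ under $\tilde P_0$ and $P_0$ differ by at most $\nu/2$ in total variation. The required distance does not depend on $J$, $m$, $S$ or the keys. Choose $\lambda$ and $c$ from Lemma A.1 for this distance.

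Let $\mathcal E$ be the event that every analysis with $s$ weights in $[0,3]$, and all other weights infinite, has excess penalized risk below $c/2$ at every imputed minimizer. On $\mathcal E$, for every set $J$ of at most $s-2$ bit coordinates,

$$d_{TV}\big\{\text{law of }(\hat I,\hat z_J)\text{ under }\tilde P_0,\ \text{law of }(I,z_J)\big\}\le\nu. \tag{A.7}$$

*Step 3: marked imputed rows carry signed messages and correct labels.* Write $\hat a,\hat r,\hat o$ for the corresponding parts of $\hat z$. Say that a row *carries* $a$ if $\hat o$ decodes to $a$ with a valid signature. Work on $\mathcal E$.

Take a constraint in $\mathcal L_{j,v}$. The event that $a_j=v$ and this constraint fails involves at most $q_0+1$ bits, and it is impossible for $z$. By (A.7), its counterpart for $\hat z$ has $\tilde P_0$-probability at most $\nu$. Average over the list, apply (F3) and (F2), and sum over $v$. For every $j$ this gives

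$$\tilde P_0(\text{the row carries no message }a\text{ with }a_j=\hat a_j)\le2\nu/\gamma.$$

Also by (A.7), $\tilde P_0(\hat I=1)\ge1/20$ and, for every $v\in\{\pm1\}^k$,

$$\tilde P_0\{\hat I=1,\ \hat r\ne\chi_S(\hat a)\}\le\nu,\qquad\tilde P_0(\hat I=1,\ \hat a_S=v)\le2^{-k}/10+\nu.$$

Let $\tilde P_1=\tilde P_0(\cdot\mid\hat I=1)$. A union bound over $j\in S$, together with (A.6), yields

$$\tilde P_1\{\text{the row carries some }a\text{ and }\hat r=\chi_S(a)\}\ge1-2^{-k}, \tag{A.8}$$

$$\max_a\tilde P_1(\text{the row carries }a)\le3\cdot2^{-k}. \tag{A.9}$$

*Step 4: the test.* Given examples $(a_i,r_i)_{i\le n}$, draw the keys, convert the examples by Lemma 4.1, and run the rule. Reject if the $a_i$ are not distinct or if $\tilde P_1$ is undefined. Otherwise compute

$$\omega_i(v)=\tilde P_1(\text{the row carries }a_i,\ \hat r=v),\qquad\omega_i=\omega_i(1)+\omega_i(-1),\qquad U=\sum_i\omega_i(r_i).$$

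Accept if $\max_i\omega_i\le3\cdot2^{-k}$ and $U\ge0.7$. The statistic $U$ uses the original labels $r_i$, while the rule had access only to the flipped labels $r_i'$.

Let $\mathcal F$ be generated by $S$, the keys, all $(a_i,V_i,r_i')$, and all randomness used after the flips. The output of the rule is $\mathcal F$-measurable. Under either hypothesis, the $r_i$ are independent given $\mathcal F$. Since $\sum_i\omega_i\le1$, the bound on $\max_i\omega_i$ implies $\operatorname{Var}(U\mid\mathcal F)\le3\cdot2^{-k}/4$.

Suppose first that the examples are uniform. Each value of $r_i$ then has conditional probability at most $3/5$, so $E(U\mid\mathcal F)\le0.6$. By Chebyshev's inequality, the test accepts with probability at most $75\cdot2^{-k}$.

Suppose next that they are noisy parity examples. The prior odds of $r_i=\chi_S(a_i)$ are 7, and observing $r_i'$ multiplies them by at least $2/3$. Hence

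$$\Pr\{r_i=\chi_S(a_i)\mid\mathcal F\}\ge14/17.$$

With probability $1-o(1)$ the $a_i$ are distinct. With probability $1-o(1)$, every message carried by an output row is one of the $a_i$. Otherwise an adversary could simulate the experiment with a signing oracle and contradict (F1). On these two events and $\mathcal E$, (A.9) holds, and (A.8) gives

$$E(U\mid\mathcal F)\ge\tfrac{14}{17}(1-2^{-k})\ge0.8.$$

The test therefore accepts with probability at least $\Pr(\mathcal E)-75\cdot2^{-k}-o(1)$.

By (H2), $\Pr(\mathcal E)\le150\cdot2^{-k}+o(1)<\eta$ for large $p$. The bound is uniform in $n\le p^A$, since the test may be given the worst pair $(n,p)$ for each $m$. This probability is an average over $S$ and the keys, so some fixed choice of them satisfies the same bound.

Outside $\mathcal E$, some analysis on $s$ covariates has excess penalized risk at least $c/2$. On those coordinates $L_P$ is strictly convex and 6-Lipschitz in the $\ell_1$-norm. Renaming $c/2$ as $c$ completes the proof. □

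**Proof of Theorem 4.3.** Take $m=p-1$ and use (4.1) with $y=0$, $x^\circ=(a,r)$ and $\delta=p^{-4}$. This law $P$ lies in $\mathcal P$, and by Lemma 4.1 its observations can be generated from noisy parity examples. We show that if $\Delta(\tilde P,P)\le p^{-11}$, then $S$ can be computed efficiently from $\tilde P$ with probability $1-o(1)$. Since $n^{O(1)}\le\exp(m^\kappa)$ for large $n$, the theorem then follows from (H3).

*Step 1: Fourier transforms.* If $F$ is smooth and supported in $(-1/2,1/2)$, then $F(e)=\int F''(b)\rho_\tau(e-b)\,db$ and $\int F''=0$. Thus, for $\|\beta\|_1\le1/2$,

$$|(\tilde P-P)F(y-x^T\beta)|\le p^{-11}\int|F''|.$$

Let $\psi$ be such a function, with values in $[0,1]$ and equal to one on $[-1/4,1/4]$. For $\|t\|_1\le7p^2$, put $\Omega=56p^2$ and $\beta=-t/\Omega$. Under $P$ we have $\|x\|_\infty\le2$, and hence $|x^T\beta|\le1/4$, except with exponentially small probability. Taking $F=\psi$ and then $F(e)=\psi(e)\exp(i\Omega e)$ gives

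$$|\tilde P\exp\{i(\Omega y+t^Tx)\}-P\exp(it^Tx)|\le Cp^{-7}.$$

At $t=0$ this yields $\tilde P|\exp(i\Omega y)-1|^2\le Cp^{-7}$. Consequently,

$$|(\tilde P-P)\exp(it^Tx)|\le Cp^{-7/2}\quad\text{for }\|t\|_1\le7p^2. \tag{A.10}$$

*Step 2: decoding.* Put $z_j=(1-x_j)/2$, and let $t_*\in\{0,1\}^p$ be the indicator of $S\cup\{p\}$. Define

$$W=1-\cos(2\pi p^2z_1),\qquad D=\sum_j\{1-\cos(2\pi z_j)\}+1-\cos(\pi t_*^Tz).$$

If $I=0$, then $W=0$. If $I=1$, then $z$ is a uniform binary vector orthogonal to $t_*$ modulo 2, plus independent $N(0,\delta I_p/4)$ noise, and $W=1-\cos(\pi g_1)$. It follows that

$$PW\ge0.09,\qquad P(WD)\le2p^{-3},\qquad P\{W\cos(\pi t^Tz)\}=0$$

for all $t\in\{0,1\}^p\setminus\{0,t_*\}$.

These integrands are trigonometric polynomials in $x$ whose frequencies are covered by (A.10). The sum of their absolute coefficients is $O(p)$ for $WD$ and $O(1)$ for the others. Let $\tilde P_W$ be $\tilde P$ reweighted in proportion to $W$, which can be computed without knowing $S$. Then

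$$\tilde P_W\{D\ge1/(2p)\}\le Cp^{-3/2},\qquad\max_{t\ne0,t_*}|\tilde P_W\cos(\pi t^Tz)|=o(1). \tag{A.11}$$

Call $z$ good if $D<1/(2p)$, and let $[z]$ be the nearest integer vector. Since $1-\cos(2\pi v)\ge8v^2$ for $|v|\le1/2$, a good point has $\|z-[z]\|_1\le1/4$. For every binary $t$, the number $\cos(\pi t^Tz)$ then has sign $(-1)^{t^T[z]}$ and modulus at least $0.7$. So $t_*^T[z]$ is even at every good point. For any other nonzero $t$, (A.11) shows that the good points with $t^T[z]$ even have mass at most $1/1.7+o(1)\le0.6$.

Draw $2p$ independent points from $\tilde P_W$. With probability at least $1-Cp^{-1/2}-2^p(0.6)^{2p}$, all of them are good, and $t_*$ is the only nonzero binary vector orthogonal to their roundings modulo 2. This probability tends to one. Gaussian elimination then finds $t_*$, and hence $S$. □
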